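# A Short Proof of the Generalization Bound for Product Embedding, with Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Product embeddings replace much larger feature matrices in e-commerce machine learning, and the cost of this replacement is a basic theoretical question. Xu, Ruan, Korpeoglu, Kumar and Achan bound it by the alignment between the singular subspaces of the embedding and the features. We prove their theorem in three displayed steps, working with one product at a time. The argument uses no vector Lipschitz estimate, matrix inverse, matrix square root or expectation of a random Euclidean norm. It also improves both terms of the bound by the factor $\sqrt{2/\pi}$. Exactly solvable examples show that neither coefficient can be lowered further.

**Keywords:** Product embedding; Generalization bound; Subspace alignment; Lipschitz loss

## 1 Introduction

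An e-commerce platform typically trains one product embedding and reuses it for many prediction tasks. Most of those tasks are unknown at training time, so it is valuable to have a guarantee that depends on the geometry of the embedding and holds on average over tasks.

The main theorem of Xu et al. [1, Theorem 1] is such a guarantee. It compares a linear model trained on the embedding with one trained on the original features, for instance the product relatedness matrix. The expected gap in loss is at most a term that decreases as the two column spaces align, plus a constant. May et al. [2] had earlier proved a bound of the same form for compressed word embeddings.

The existing proof converts the scalar Lipschitz hypothesis into a Euclidean estimate for whole label vectors, and must then control the resulting random norms. This conversion is unnecessary. The loss is an average over products, and for a single product the two relevant errors are scalar Gaussians whose mean absolute values are known exactly. Keeping them as scalars shortens the proof and removes the slack in its constants. Our contributions are the following.

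- We give a short, self-contained proof of the generalization bound under the hypotheses of [1].
- The same proof improves both coefficients by $\sqrt{2/\pi}$, and we show that each improved coefficient is optimal.
- We make the additive constant explicit for every Lipschitz loss, and show that the value obtained in [1] requires a condition on the loss that is left implicit there.

## 2 Background and Related Work

There are $n$ products. The feature matrix $\mathbf X$ and the embedding matrix $\mathbf Z$ are fixed and nonzero, with one row per product. Their ranks are arbitrary. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $\mathbf U$, $\mathbf W$ | Left singular vectors of $\mathbf X$ and $\mathbf Z$ for the nonzero singular values. Their columns are orthonormal bases of the two column spaces. |
| $S$ | The alignment score $\Vert\mathbf U^\top\mathbf W\Vert_F^2$. |
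| $\mathbf\Sigma$, $\lambda$ | The covariance of the task parameter and its smallest eigenvalue. |
| $\mathbf t$, $\mathbf y$ | The clean labels (written $\mathbf y_0$ in [1]) and the noisy labels. |
| $\phi(u,v)$ | The loss of prediction $u$ on label $v$. It is $L$-Lipschitz on $\mathbb R$ in each argument. |
| $\kappa$ | The mean absolute value $\sqrt{2/\pi}$ of a standard Gaussian. |

*Table 1: Notation.*

A downstream task is drawn as in the appendix of [1]:

$$
\mathbf t=\mathbf U\boldsymbol\theta,\qquad \mathbf y=\mathbf t+\boldsymbol\epsilon,\qquad \boldsymbol\theta\sim N(0,\mathbf\Sigma),\qquad \boldsymbol\epsilon\sim N(0,\sigma^2\mathbf I).
$$

Training a linear model on $\mathbf Z$ gives a prediction vector $\hat{\mathbf y}$ that minimizes $\sum_i\phi(a_i,y_i)$ over all $\mathbf a$ in the column space of $\mathbf Z$. As in [1], minimizers are taken to exist. We allow any measurable choice among them. The model is evaluated on the clean labels, and we write

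$$
\mathcal L(\mathbf Z)=\frac1n\sum_{i=1}^n\phi(\hat y_i,t_i),\qquad \mathcal L_0=\frac1n\sum_{i=1}^n\phi(t_i,t_i).
$$

The loss $\mathcal L(\mathbf X)$ is defined in the same way by training on $\mathbf X$. Expectations are over $\boldsymbol\theta$ and $\boldsymbol\epsilon$. In this notation, the theorem of Xu et al. reads

$$
\mathbb E\big[\mathcal L(\mathbf Z)-\mathcal L(\mathbf X)\big]\le L\sqrt{\frac{\operatorname{tr}\mathbf\Sigma-\lambda S}{n}}+C. \tag{1}
$$

Their statement leaves $C$ unspecified, and their proof gives $C=2L\sigma$. To reach that value, the proof uses $\mathcal L_0$ as a lower bound for the loss of the model trained on $\mathbf X$. This is valid when the loss is *proper*, by which we mean that $\phi(v,v)\le\phi(u,v)$ for all $u,v$.

The closest earlier work is May et al. [2, Theorem 2], where a normalized $S$ is called the eigenspace overlap score. That theorem gives (1) with $C=2L\sigma$ for convex, nonnegative, proper losses and identity covariance. It needs no Gaussian assumption, and the appendix of [2] treats general covariance. We know of no proofs other than those of [1] and [2]. Our detailed comparison is with [1]; to our recollection, [2] follows the same route.

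We retain three ideas from this earlier work: comparing the trained model with the projection of the clean labels, paying for the noise twice, and measuring the projection error by Pythagoras' theorem. Our contribution is the scalar argument and the sharp constants it yields.

Xu et al. also describe skip-gram training as the minimization of a Kullback–Leibler divergence [1, Claim 1]. An earlier information-theoretic account of that objective is due to Melamud and Goldberger [3]. These results are logically independent of (1), which holds however $\mathbf Z$ was obtained, and we do not use them.

## 3 The Generalization Bound with Sharp Constants

We state the bound for every Lipschitz loss, so that nothing is added to the hypotheses of [1]. The normalization $\Vert\mathbf\Sigma\Vert\le1$ made there is not needed.

**Theorem 1.** *In the setting of Section 2,*

$$
\mathbb E\big[\mathcal L(\mathbf Z)-\mathcal L(\mathbf X)\big]\le \kappa L\sqrt{\frac{\operatorname{tr}\mathbf\Sigma-\lambda S}{n}}+C, \tag{2}
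$$

*where $C=2\kappa L\sigma+\mathbb E[\mathcal L_0-\mathcal L(\mathbf X)]$ does not depend on $\mathbf Z$. If the loss is proper, then $C\le2\kappa L\sigma$.*

The proof is in Appendix A.1. Since $\kappa<1$, Theorem 1 implies (1), including the value $C=2L\sigma$ for proper losses.

The bound can be read product by product. The projection $\mathbf p$ of the clean labels onto the column space of $\mathbf Z$ is available during training, so the trained model fits the noisy labels at least as well as $\mathbf p$ does. Product $i$ is charged $L|t_i-p_i|$ for the part of its label that the embedding misses. It is also charged $L|\epsilon_i|$ for passing to the noisy label, and again for passing back. The theorem is the average of these charges. Table 2 shows what this removes from the earlier proof.

| Step | Proof in [1] | This proof |
|---|---|---|
| Lipschitz hypothesis | Lifted to a Euclidean estimate for the averaged loss on $\mathbb R^n$ | Used as given, on scalars |
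| Competing predictor | A bound for all parameters, then a least-squares problem solved with $(\mathbf Z^\top\mathbf Z)^{-1}$ | Written down as $\mathbf W\mathbf W^\top\mathbf t$ |
| Expectation | Jensen's inequality for each of two random norms | Exact means, then Cauchy–Schwarz once on deterministic numbers |
| Alignment | A Frobenius-norm identity and inequality involving $\mathbf\Sigma^{1/2}$ | $\mathbf b^\top\mathbf\Sigma\mathbf b\ge\lambda\Vert\mathbf b\Vert^2$ |

*Table 2: The ingredients of the two proofs.*

The first row also explains the better constants. Since $\mathbb E\Vert\boldsymbol\epsilon\Vert_2/\sqrt n\to\sigma$, an argument that charges the noise in the Euclidean norm has already lost the factor $\kappa$.

**Remark 1 (Other distributions).** Gaussianity enters only through the identity $\mathbb E|\xi|=\kappa(\mathbb E\xi^2)^{1/2}$. For any centered $\boldsymbol\theta$ and $\boldsymbol\epsilon$ with the same covariances, use $\mathbb E|\xi|\le(\mathbb E\xi^2)^{1/2}$ instead. The same lines prove Theorem 1 with $\kappa$ replaced by $1$, which recovers [2, Theorem 2] as well.

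## 4 Examples and Results

We examine Theorem 1 on instances where the expected losses can be computed exactly. The calculations are in Appendices A.2 and A.3.

**Optimality of the coefficients.** One may ask whether a longer argument would give better constants. In the generality of the theorem, it cannot.

**Claim 1.** *Suppose the constants $A$ and $B$ satisfy*

$$
\mathbb E\big[\mathcal L(\mathbf Z)-\mathcal L(\mathbf X)\big]\le AL\sqrt{\frac{\operatorname{tr}\mathbf\Sigma-\lambda S}{n}}+BL\sigma
$$

*for every instance with a proper loss and every choice of minimizers. Then $A\ge\kappa$ and $B\ge2\kappa$.*

The first coefficient is attained with two products and the absolute loss, at every alignment score in $[0,1]$. The second is approached as $n\to\infty$ by a convex loss with tied minimizers. We make no optimality claim for $B$ when minimizers are required to be unique.

**The role of a proper loss.** For a general loss, the term $\mathbb E[\mathcal L_0-\mathcal L(\mathbf X)]$ cannot be dropped from Theorem 1.

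**Claim 2.** *No constant $C$ depending only on $L$ and $\sigma$ makes (1) true for all $L$-Lipschitz losses, even if they are required to be convex and nonnegative.*

Thus the value $C=2L\sigma$ needs some condition beyond Lipschitz continuity. Properness, which is assumed in [2] and used implicitly in [1], is sufficient.

## 5 Conclusion

The generalization bound for product embedding follows from two scalar inequalities per product, one average and one variance computation. Avoiding Euclidean estimates for the loss makes the proof shorter and gives the optimal coefficients $\sqrt{2/\pi}$ and $2\sqrt{2/\pi}$ for the alignment and noise terms.

## References

[1] Da Xu, Chuanwei Ruan, Evren Korpeoglu, Sushant Kumar, and Kannan Achan. 2021. Theoretical Understandings of Product Embedding for E-commerce Machine Learning. In *Proceedings of WSDM '21*. arXiv:2102.12029.

[2] Avner May, Jian Zhang, Tri Dao, and Christopher Ré. 2019. On the Downstream Performance of Compressed Word Embeddings. In *Advances in Neural Information Processing Systems 32*. arXiv:1909.01264.

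[3] Oren Melamud and Jacob Goldberger. 2017. Information-Theory Interpretation of the Skip-Gram Negative-Sampling Objective Function. In *Proceedings of the 55th Annual Meeting of the ACL (Short Papers)*, 167–171.

## A Proofs

### A.1 Proof for Theorem 1

*Proof.* Let $\mathbf p=\mathbf W\mathbf W^\top\mathbf t$, the orthogonal projection of $\mathbf t$ onto the column space of $\mathbf Z$. For each product $i$, the Lipschitz hypothesis gives

$$
\phi(\hat y_i,t_i)\le\phi(\hat y_i,y_i)+L|\epsilon_i|,\qquad
\phi(p_i,y_i)\le\phi(t_i,t_i)+L|t_i-p_i|+L|\epsilon_i|.
$$

Average both over $i$ and link them by $\sum_i\phi(\hat y_i,y_i)\le\sum_i\phi(p_i,y_i)$, which holds because $\hat{\mathbf y}$ is a minimizer. Each $t_i-p_i$ is linear in $\boldsymbol\theta$, so it is a centered Gaussian, say with standard deviation $s_i$. Taking expectations and applying Cauchy–Schwarz,

$$
\mathbb E\big[\mathcal L(\mathbf Z)-\mathcal L_0\big]\le\frac{\kappa L}{n}\sum_i(s_i+2\sigma)\le\kappa L\sqrt{\frac1n\sum_i s_i^2}+2\kappa L\sigma .
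$$

Let $\mathbf b_j$ be the columns of $\mathbf U^\top\mathbf W$. Then $\sum_j\Vert\mathbf b_j\Vert^2=S$, and $\mathbf p$ has coordinates $\mathbf b_j^\top\boldsymbol\theta$ in the orthonormal basis $\mathbf W$. Since $\Vert\mathbf t\Vert=\Vert\boldsymbol\theta\Vert$, Pythagoras' theorem gives

$$
\sum_i s_i^2=\mathbb E\Vert\mathbf t\Vert^2-\mathbb E\Vert\mathbf p\Vert^2=\operatorname{tr}\mathbf\Sigma-\sum_j\mathbf b_j^\top\mathbf\Sigma\,\mathbf b_j\le\operatorname{tr}\mathbf\Sigma-\lambda S.
$$

Substituting and adding $\mathbb E[\mathcal L_0-\mathcal L(\mathbf X)]$ to both sides proves (2). For a proper loss, $\mathcal L_0\le\mathcal L(\mathbf X)$ term by term, so $C\le2\kappa L\sigma$. ∎

**Remark 2 (Finiteness).** The statement in [1] presupposes that the expectations exist, and this is automatic. The optimal training loss is a finite infimum of uniformly Lipschitz functions of $\mathbf y$, so it is Lipschitz in $\mathbf y$ and integrable. The loss on the clean labels differs from it by at most $\frac Ln\sum_i|\epsilon_i|$. Also, $\mathcal L_0$ is Lipschitz in $\mathbf t$. In particular, $C$ is finite.

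### A.2 Proof for Claim 1

*Proof.* For the first coefficient, take $n=2$, $\sigma=0$, $\mathbf\Sigma=1$ and $\phi(u,v)=|u-v|$, so that $L=1$. For $\alpha\in[0,1]$, let

$$
\mathbf Z=\frac1{\sqrt2}\begin{pmatrix}1\\-1\end{pmatrix},\qquad
\mathbf X=\sqrt{\frac\alpha2}\begin{pmatrix}1\\-1\end{pmatrix}+\sqrt{\frac{1-\alpha}2}\begin{pmatrix}1\\1\end{pmatrix}.
$$

Both are unit vectors, so $S=\alpha$, $\mathbf t=\theta\mathbf X$ and $\mathcal L(\mathbf X)=0$. The predictions available from $\mathbf Z$ are the vectors $(a,-a)$, hence

$$
\mathcal L(\mathbf Z)=\frac12\min_a\big(|a-t_1|+|a+t_2|\big)=\frac{|t_1+t_2|}2=|\theta|\sqrt{\frac{1-\alpha}2}.
$$

Its mean is exactly $\kappa\sqrt{(\operatorname{tr}\mathbf\Sigma-\lambda S)/n}$. Any $\alpha<1$ therefore forces $A\ge\kappa$.

For the second coefficient, take $\phi(u,v)=|u/2|+|v-u/2|$, which is convex and $1$-Lipschitz in each argument. We have $\phi(u,v)\ge|v|$, with equality exactly when $u$ lies between $0$ and $2v$. This range contains $v$, so the loss is proper.

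Let $\mathbf X=(1,0,\dots,0)^\top$, $\mathbf Z=\mathbf I_n$, $\mathbf\Sigma=1$ and $\sigma>0$. Then $S=1$ and the alignment term vanishes. In both models, choose the minimizer of largest norm. The predictions are $2\mathbf y$ for $\mathbf Z$ and $(2y_1,0,\dots,0)^\top$ for $\mathbf X$. They agree on the first product. For $i\ge2$ we have $t_i=0$, and the two losses are $\phi(2\epsilon_i,0)=2|\epsilon_i|$ and $\phi(0,0)=0$. Thus

$$
\mathbb E\big[\mathcal L(\mathbf Z)-\mathcal L(\mathbf X)\big]=\Big(1-\frac1n\Big)2\kappa\sigma,
$$

and letting $n\to\infty$ gives $B\ge2\kappa$. ∎

### A.3 Proof for Claim 2

*Proof.* Use the two-product instance of Appendix A.2 with $\alpha=0$, and change the loss to $\phi(u,v)=|u-v-M|$ with $M>0$. This loss is convex, nonnegative and $1$-Lipschitz in each argument. The vector $\mathbf t+(M,M)^\top$ lies in the column space of $\mathbf X$, so $\mathcal L(\mathbf X)=0$. The same minimization as before gives $\mathcal L(\mathbf Z)=\frac12|t_1+t_2+2M|$, whose mean is at least $M$. Inequality (1) would then require $C\ge M-1/\sqrt2$ for every $M$, while $L=1$ and $\sigma=0$ stay fixed. ∎
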